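# Sharp Contraction Factors for Structured Elliptical Losses at the Population Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust structured covariance models are commonly trained by minimization-majorization (MM), which reweights the data and refits a Gaussian model. Wald, Noy, Wiesel and Elidan showed that, with infinite data and a correct linear structure on the inverse covariance, every stationary point of the robust loss is the true matrix up to scale. They give no convergence rate, and their proof needs linearity.

We determine how far this guarantee extends, assuming throughout infinite elliptical data in $\mathbb R^n$, a structure that contains the true matrix, and exact Gaussian fits. For every nonconstant loss in their class, an MM step multiplies the excess Tyler loss by at most $1/2$ on linear structures, and by at most $n/(2n-2)$ on arbitrary closed, scale-invariant structures. We construct examples showing that both factors are optimal. For condition number $\kappa$, the worst-case number of fits needed for constant error is $\log_2\log\kappa$ on linear structures and, when $n\ge3$, $\log\log\kappa/\log(2-2/n)$ on arbitrary ones, both up to an additive $O(\log n)$. When $n=2$, MM can converge to a wrong matrix on a non-convex structure. Finally, for $n\ge3$, MM has no spurious fixed point on any structure if its weight function $\psi$ is positive and $t^{3/2-1/n}\psi(t)$ is nondecreasing. This exponent cannot be increased.

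## 1 Introduction

Multivariate data such as asset returns or river flows often have heavy tails together with a known pattern of dependence. A convenient way to use both facts is to keep a structured Gaussian model and replace its quadratic loss by a robust one. The resulting objective is non-convex, but it comes with a simple algorithm: shrink the samples that look large under the current model, fit the Gaussian model to the shrunken data, and repeat.

Wald et al. [1] justified this procedure for Markov random fields and other linear structures on the inverse covariance. They proved that the population loss has no spurious stationary points, and reported that a few iterations suffice in practice. Each iteration solves a full Gaussian estimation problem, so it is natural to ask how many are needed. One may also ask whether linearity is necessary, since Bayesian networks, trees with unknown edges and spiked covariance models have easy Gaussian fits and are not linear. A third question is whether the condition on the loss can be relaxed.

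In this work we answer these questions with matching bounds and examples. Like [1], we work at the population limit with a correctly specified structure. Gaussian fits are exact, and error is measured by the excess Tyler loss per dimension.

| Structure | Worst-case factor per step | Worst-case steps to error at most 1 |
|---|---|---|
| Linear or convex, $n\ge2$ | $1/2$ | $\log_2\log\kappa+O(\log n)$ |
| Arbitrary, $n\ge3$ | $n/(2n-2)$ | $\log\log\kappa/\log(2-2/n)+O(\log n)$ |

Table 1: Complexity of population MM started at the identity. The worst case is over structures, losses satisfying Assumption 1, and true matrices with condition number at most $\kappa$, where $\kappa\ge3$. Each entry is both an upper and a lower bound.

The second row says that, in dimension at least three, a solver for the Gaussian problem on *any* structure yields a globally convergent method for the robust problem. The restriction on the dimension is necessary (Section 5.3). Section 5.4 finds how fast the weights may decay before spurious fixed points appear.

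## 2 Formal setting

Throughout, $n\ge2$, the vector $\mathbf u$ is uniform on the unit sphere of $\mathbb R^n$, and $|M|$ is the determinant of $M$.

**Definition 1** *A vector $\mathbf z$ is elliptical with inverse shape $\Gamma^*\succ0$ if $\mathbf z=R\,\Gamma^{*-1/2}\mathbf u$, where the radius $R>0$ is independent of $\mathbf u$.*

This includes the spherically invariant random vectors of [1], with any texture.

**Definition 2** *A structure is a set $\mathcal G$ of positive definite matrices that is invariant under positive scaling and relatively closed in the positive definite cone. It is linear if it is the intersection of that cone with a subspace.*

We always assume $\Gamma^*\in\mathcal G$. Given a loss $\rho$, the population problem is

$$\min_{\Gamma\in\mathcal G}\ \mathcal L(\Gamma)=\mathbb E\Big[\rho\big(\sqrt{\mathbf z^\top\Gamma\mathbf z}\big)-\rho(R)\Big]-\log|\Gamma|,$$

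where $\rho(R)$ is subtracted only to keep the expectation finite. Let $\psi(t)=\frac{d}{dt}\rho(\sqrt t)$. Tyler's loss [2] has $\psi(t)=n/t$. The population version of Algorithm 1 in [1] starts at $\Gamma_0=I$ and iterates

$$(MM)\qquad \Gamma_{t+1}\in\arg\min_{M\in\mathcal G}\ \mathrm{Tr}\big(S(\Gamma_t)M\big)-\log|M|,\qquad S(\Gamma)=\mathbb E\big[\psi(\mathbf z^\top\Gamma\mathbf z)\,\mathbf z\mathbf z^\top\big].\tag{1}$$

A minimizer exists whenever $S(\Gamma_t)$ is finite and positive definite. Ties may be broken arbitrarily. We call $\Gamma$ a *fixed point* if a step from $\Gamma$ can return a multiple of $\Gamma$.

Write $S=S(\Gamma_t)$. The minimum of the Gaussian objective on the ray through $M$ is $n+n\log(f(M)/n)$, where

$$f(M)=\mathrm{Tr}(SM)/|M|^{1/n}.\tag{2}$$

A step therefore selects a ray of $\mathcal G$ that minimizes $f$.

**Whitened coordinates** The iteration is equivariant under linear changes of variables. In proofs we usually replace $\Gamma$ by $A=\Gamma^{*-1/2}\Gamma\,\Gamma^{*-1/2}$, so that the true matrix becomes $I$. With $q=\mathbf u^\top A\mathbf u$, we then have

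$$S=\mathbb E\big[\omega(q)\,\mathbf u\mathbf u^\top\big],\qquad \omega(q)=\mathbb E_R\big[R^2\psi(R^2q)\big].$$

Computing the volume of an ellipsoid in polar coordinates gives

$$\mathbb E\,q^{-n/2}=|A|^{-1/2}.\tag{3}$$

**Measuring the error** As in [1], the goal is to recover $\Gamma^*$ up to scale, which is all that linear regression requires. Whichever loss is used in (1), we measure the error by

$$D(\Gamma)=\mathbb E\log q-\tfrac1n\log|A|,$$

also written $D(A)$. Thus $nD$ is the excess population Tyler loss. Strict concavity of the logarithm shows that $D\ge0$, with equality only at multiples of $\Gamma^*$. If $\lambda_1$ is the largest eigenvalue of $A$, then

$$\log\frac{\lambda_1}{|A|^{1/n}}-\log(4n)\ \le\ D(A)\ \le\ \log\frac{\lambda_1}{|A|^{1/n}}.\tag{4}$$

Indeed, $\lambda_1u_1^2\le q\le\lambda_1$ in an eigenbasis, and $\mathbb E\log u_1^2=\mathbb E\log\chi_1^2-\mathbb E\log\chi_n^2\ge-1.28-\log n$.

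By (4), $D(\Gamma_0)\le\log\kappa$, where $\kappa$ is the condition number of $\Gamma^*$. Also, $D$ has compact sublevel sets among matrices of determinant one, so $D(\Gamma_t)\to0$ implies convergence to $\Gamma^*$ up to scale.

## 3 Related work

*Structured elliptical losses:* The closest work is [1]. Its proof tests stationarity in two directions, the current matrix and the true one, and we borrow this idea for the convex case of Theorem 1. Reweighted Gaussian fits were used earlier for $t$ graphical models [3], and graphical M-estimators were studied asymptotically in [4]. Sun, Babu and Palomar [5] give MM algorithms for Tyler's loss on convex, spiked and Kronecker structures. Their guarantees concern stationary points, and they observe numerically that the limit does not depend on the initialization. Global optimality is known for geodesically convex structures such as group symmetry [6]. We know of no earlier global rate for general linear structures, or global guarantee for arbitrary ones.

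*Unstructured iterations:* Franks and Moitra [7] proved linear convergence of Tyler's iteration on elliptical samples. Lau and Ramachandran [8] obtain accuracy $\delta$ in $O(|\log\det\Sigma|+n+\log(1/\delta))$ iterations, where $\Sigma$ is the shape matrix, with a number of samples linear in $n$. These results cover finite samples, which ours do not, but they concern one loss and no structure. The unstructured iterates are the $k$-step spatial sign covariance matrices [9]. Their population eigenvalue map is studied in [10], and its square-root form for $n=2$, which we use below, is well known.

*Population analysis of EM:* For Gaussian scale mixture likelihoods, (1) is an EM algorithm. General contraction results for population EM are local [11], and finite Gaussian mixtures have bad local optima even at the population limit [12]. Our contraction is global.

*Means of quadratic forms:* The moments of $q$ are Carlson's hypergeometric means [13]. The two-eigenvalue inequality in our proof of Lemma 2 is a finite-dimensional analog of Birnbaum's bound on the Mills ratio [14]. The reduction to planes in Lemma 4 is a standard device for spherical functions [15].

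## 4 Global contraction on every structure

We consider the losses of [1], without requiring a second derivative.

**Assumption 1** *The function $\psi$ is positive and nonincreasing, $t\psi(t)$ is nondecreasing, and $\mathbb E[R^2\psi(R^2)]<\infty$.*

The Gaussian, generalized Gaussian (exponent below one), $t$, Huber and Tyler losses satisfy the conditions on $\psi$. The moment condition makes $S$ finite, since $\psi(R^2q)\le\max(1,1/q)\psi(R^2)$. It holds automatically for the $t$ and Tyler losses. Under Assumption 1, $\omega(q)$ is nonincreasing and $q\omega(q)$ is nondecreasing. Set

$$r=\frac{n}{2n-2},\qquad\theta=1-r=\frac{n-2}{2n-2}.$$

We need two lemmas, both proved in the supplementary material. The first says that Tyler's weights distort the covariance more than any other weights in the class.

**Lemma 1** *Let Assumption 1 hold and let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. Define*

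$$s_i=\frac{\mathbb E[\omega(q)u_i^2]}{\mathbb E\,\omega(q)},\qquad\sigma_i=\frac{\mathbb E[u_i^2/q]}{\mathbb E[1/q]}.$$

*Then $S/\mathrm{Tr}\,S=\mathrm{diag}(s_1,\dots,s_n)$, with $s_1\le\dots\le s_n$ and $\sum_{i\le k}s_i\ge\sum_{i\le k}\sigma_i$ for all $k$.*

The second is the central estimate. Equation (3) and Jensen's inequality give $|A|^{1/n}\mathbb E[1/q]\le1$. The lemma bounds the gap in terms of the error.

**Lemma 2** *For every $A\succ0$, $\ \log\big(|A|^{1/n}\,\mathbb E[1/q]\big)\le-\theta D(A)$.*

Together, the lemmas bound the error of any matrix by the quality of its Gaussian fit.

**Corollary 1** *Let Assumption 1 hold. In whitened coordinates, let $f$ be given by (2) with $S=S(A)$. Then for every $M\succ0$,*

$$D(M)\le rD(A)+\log\frac{f(M)}{f(I)}.\tag{5}$$

**Proof** Rotate so that $A$ is as in Lemma 1. Let $m_1\ge\dots\ge m_n$ be the eigenvalues of $M$, and put $p=\sum_im_iu_i^2$. Then

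$$\frac{\mathrm{Tr}(SM)}{\mathrm{Tr}\,S}\ \ge\ \sum_is_im_i\ \ge\ \sum_i\sigma_im_i=\frac{\mathbb E[p/q]}{\mathbb E[1/q]}.$$

The first inequality holds because the trace of a product of symmetric matrices is at least the inner product of their oppositely ordered spectra [16]. The second follows from Lemma 1 by summation by parts.

Jensen's inequality gives $\log\mathbb E[p/q]\ge\mathbb E\log p-\mathbb E\log q$. Since $p$ has the law of $\mathbf u^\top M\mathbf u$, we obtain

$$\log\frac{f(M)}{f(I)}\ge D(M)-D(A)-\log\big(|A|^{1/n}\mathbb E[1/q]\big).$$

By Lemma 2, the right side is at least $D(M)-rD(A)$. ∎

We can now prove the upper bounds of Table 1.

**Theorem 1** *Let $\mathbf z$ be elliptical, let Assumption 1 hold, and let $\mathcal G$ be any structure containing $\Gamma^*$. If $\Gamma^+$ results from one step of (1) at any $\Gamma\succ0$, then*

$$D(\Gamma^+)\le\frac{n}{2n-2}\,D(\Gamma).$$

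*If $\mathcal G$ is convex, in particular if it is linear, then $D(\Gamma^+)\le\frac12D(\Gamma)$.*

**Proof** Let $A$ and $M$ be the whitened versions of $\Gamma$ and $\Gamma^+$. The true matrix $I$ is feasible, so $f(M)\le f(I)$, and (5) gives the first claim.

If $\mathcal G$ is convex, then $cM$ and $M+cI$ are feasible for all $c>0$. First-order optimality in these two directions gives $\mathrm{Tr}(SM)=n$ and $\mathrm{Tr}\,S\ge\mathrm{Tr}\,M^{-1}$. Put $x_i=|M|^{1/n}/m_i$, where $m_i$ are the eigenvalues of $M$, and let $\bar x$ be the mean of the $x_i$. Then $f(M)/f(I)\le1/\bar x$.

Since $\prod_ix_i=1$, the inequalities of Maclaurin and Jensen give

$$\bar x^{\,n-1}\ \ge\ \frac1n\sum_i\prod_{j\ne i}x_j=\frac{\mathrm{Tr}\,M}{n|M|^{1/n}}\ \ge\ e^{D(M)}.$$

So (5) yields $D(M)\le rD(A)-D(M)/(n-1)$, which rearranges to $D(M)\le D(A)/2$. ∎

The first bound tolerates inexact input. If the fit uses a matrix $\hat S$ with $(1-\eta)S\preceq\hat S\preceq(1+\eta)S$ and $\eta<1$, then (5) adds at most $\log\frac{1+\eta}{1-\eta}$ to it.

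**Application to non-linear models** For $n\ge3$, Theorem 1 gives global convergence whenever the Gaussian fit can be computed. Examples are trees with unknown edges, fitted by the Chow–Liu algorithm [17], and spiked covariances, fitted by an eigendecomposition [18].

The theorem also gives landscape results. By dominated convergence, $\nabla\mathcal L(\Gamma)=S(\Gamma)-\Gamma^{-1}$, which is the gradient at $\Gamma$ of the Gaussian objective in (1). If that objective is convex in the model's parameters, every stationary point of $\mathcal L$ is a fixed point. This recovers the theorem of [1] and extends it to directed models.

**Corollary 2** *Let $n\ge3$ and let Assumption 1 hold. Fix a directed acyclic graph and write $\Gamma=B^\top B$, where $B_{ii}>0$ and an off-diagonal $B_{ij}$ may be nonzero only if $j$ is a parent of $i$. If $\Gamma^*$ has this form, then every stationary point of $B\mapsto\mathcal L(B^\top B)$ has $B^\top B\propto\Gamma^*$.*

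**Proof** The Gaussian objective $\mathrm{Tr}(BSB^\top)-2\sum_i\log B_{ii}$ is convex in $B$. A stationary point is therefore a fixed point, so $D\le rD$ with $r<1$. ∎

## 5 Lower bounds and counterexamples

Our examples are built from spikes $A_{L,\mathbf v}=I+(L-1)\mathbf v\mathbf v^\top$, where $L\ge1$ and $\|\mathbf v\|=1$. By (4),

$$(1-\tfrac1n)\log L-\log(4n)\le D(A_{L,\mathbf v})\le(1-\tfrac1n)\log L.\tag{6}$$

Sections 5.1–5.3 use Tyler's loss, for which the law of $R$ and the scale of the iterate play no role. The following lemma is proved in the supplementary material.

**Lemma 3** *For Tyler's loss in whitened coordinates, $S(A_{L,\mathbf v})\propto I-(1-\varepsilon)\mathbf v\mathbf v^\top$, where $\varepsilon=\varepsilon(L)$ satisfies $0<\varepsilon\le\min\{1,\sqrt{2n/L}\}$.*

### 5.1 Linear structures

The factor $1/2$ is attained along an entire run, on every undirected graph.

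**Theorem 2** *Let $\mathcal G$ contain all positive definite matrices in $\mathrm{span}\{I,\mathbf v\mathbf v^\top\}$, and let $\Gamma^*=A_{\kappa,\mathbf v}^{-1}$. For Tyler's loss and all $t\ge0$,*

$$D(\Gamma_t)\ \ge\ 2^{-t}(1-\tfrac1n)\log\kappa-\log(8n^2)\ \ge\ 2^{-t}D(\Gamma_0)-\log(8n^2).$$

Every Markov random field structure qualifies, with $\mathbf v=\mathbf e_1$.

**Proof** Whitening preserves the span and maps $\Gamma_0$ to $A_{\kappa,\mathbf v}$. Suppose the whitened iterate is proportional to $A_{L_t,\mathbf v}$. By Lemma 3, the unconstrained Gaussian optimum $S^{-1}$ is proportional to $A_{1/\varepsilon(L_t),\mathbf v}$. It is feasible, so it is the next iterate.

Hence $2nL_{t+1}\ge\sqrt{2nL_t}$, and so $\log L_t\ge2^{-t}\log\kappa-\log(2n)$. Now apply (6). ∎

Letting $\kappa\to\infty$ at $t=1$ shows that $1/2$ is optimal. Reaching $D\le1$ requires

$$t\ge\log_2\log\kappa-1-\log_2\big(1+\log(8n^2)\big),$$

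while $\lceil\log_2\log\kappa\rceil$ steps suffice by Theorem 1. This proves the first row of Table 1.

### 5.2 Non-convex structures

Without convexity, the fit can prefer a spike much larger than the one in $S^{-1}$. To make this happen repeatedly, we tilt a sequence of spikes so that the algorithm cannot skip any of them.

**Theorem 3** *Let $n\ge3$ and use Tyler's loss. For every $K\ge1$ there are a structure made of $K+1$ rays and a matrix $\Gamma^*$ in it, with $\log\kappa\le7n\log(30n)\,r^{-K}$, such that every run has $D(\Gamma_t)>1$ for all $t<K$. Moreover, $D(\Gamma_1)/D(\Gamma_0)\to r$ as $K\to\infty$.*

**Proof** Let $\gamma=1/(30n)$ and $b=\log(1/\gamma)$. Define $L_j=e^{\ell_j}$ by

$$\ell_1=nb,\qquad\ell_{j+1}=\ell_j/r+2jb.$$

If $\ell_j\ge njb$, then $\ell_{j+1}\ge2njb\ge n(j+1)b$. So $L_j^{-1/n}\le\gamma^j$ for all $j$. The sequence $r^j\ell_j$ is increasing, and since $r\le3/4$,

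$$r^j\ell_j\le rnb+\frac{2br^2}{(1-r)^2}\le(n+18)b\le7nb.\tag{7}$$

Put $\phi_j=L_{j+1}^{-1/4}$. These angles satisfy $\phi_j\le1$, $\phi_{j+1}\le\phi_j/2$ and $L_j^{1-1/n}\phi_j^2=\gamma^j$. Define

$$\mathbf v_j=\cos\phi_j\,\mathbf e_1+\sin\phi_j\,\mathbf e_2,\qquad A_j=A_{L_j,\mathbf v_j}.$$

Take $\Gamma^*=A_K^{-1}$, and let the whitened structure consist of the rays through $I,A_1,\dots,A_K$. The whitened starting point is $A_K$, and $\kappa=L_K$ obeys the stated bound by (7).

Consider a step from $A_k$ with $k\ge2$. Normalize $S=I-(1-\varepsilon)\mathbf v_k\mathbf v_k^\top$, where $\varepsilon\le\sqrt{2n}\,\phi_{k-1}^2$ by Lemma 3. For $j<k$, the angle $\alpha=\phi_j-\phi_k$ lies in $[\phi_j/2,\phi_j]$, and $\mathbf v_j^\top S\mathbf v_j=\sin^2\alpha+\varepsilon\cos^2\alpha$. Also $0\le\mathrm{Tr}(SA_j)-L_j\mathbf v_j^\top S\mathbf v_j\le n$. Using $2\alpha/3\le\sin\alpha\le\alpha$, we get

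$$f(A_j)\ge\frac{\gamma^j}{9}\quad(j<k),\qquad f(A_{k-1})\le\big(n+1+\sqrt{2n}\big)\gamma^{k-1}\le\frac{\gamma^{k-2}}{10}.$$

Since $f(I)\ge n-1$, the ray of $A_{k-1}$ strictly beats those of $I,A_1,\dots,A_{k-2}$. The index therefore drops by at most one per step. For $t<K$, (6) gives

$$D(\Gamma_t)\ge(1-\tfrac1n)\ell_{K-t}-\log(4n)\ge(n-1)b-\log(4n)>1.$$

Finally, $r^j\ell_j$ has a positive finite limit, so $\ell_{K-1}/\ell_K\to r$. The last display and (6) give $\liminf D(\Gamma_1)/D(\Gamma_0)\ge r$, and Theorem 1 gives the matching upper bound. ∎

Given a bound $\kappa$ on the condition number, take the largest $K$ with $7n\log(30n)r^{-K}\le\log\kappa$. If there is no such $K\ge1$, the lower bound in Table 1 is trivial. Since $\lceil\log\log\kappa/\log(1/r)\rceil$ steps suffice by Theorem 1, this proves the second row of the table.

**A Bayesian network that attains the one-step factor** The constant $r$ also arises in an ordinary model, for a step taken from outside the structure. Take the graph $1\to3\leftarrow2$ with all other vertices isolated, and $\Gamma^*=I$. Step from $A_{L,\mathbf v}$, where $\varepsilon=\varepsilon(L)$, $\mathbf v=(c,c,\sqrt\varepsilon,0,\dots,0)$ and $2c^2=1-\varepsilon$.

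With $S=I-(1-\varepsilon)\mathbf v\mathbf v^\top$ and $\mathbf w=S^{-1}\mathbf e_3$, minimizing over each row of $B$ gives the fit

$$M=\mathrm{diag}(S_{11}^{-1},S_{22}^{-1},0,1,\dots,1)+\mathbf w\mathbf w^\top/w_3.$$

Here $w_3=2-\varepsilon$, $\mathbf v^\top\mathbf w=\varepsilon^{-1/2}$ and $S_{11}=S_{22}\ge1/2$. Thus $|M|=w_3/(S_{11}S_{22})\le8$ and $\mathbf v^\top M\mathbf v\ge1/(2\varepsilon)$. By (4) and Lemma 3, $D(M)\ge\frac12\log L-O(\log n)$. Together with (6) and Theorem 1, this shows $D(M)/D(A_{L,\mathbf v})\to r$ as $L\to\infty$.

### 5.3 Two dimensions

For $n=2$ the general factor is $r=1$, and convergence to the truth can fail.

**Proposition 1** *Let $\Gamma^{*-1}=\Sigma^*=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, and let $\mathcal G$ consist of the positive diagonal matrices and the ray through $\Gamma^*$. For Tyler's loss, every step of (1) has a unique minimizer, and the iterates converge up to scale to $\mathrm{diag}(1,2)$.*

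**Proof** Let $|\Gamma|=1$, and write its whitened version as $A=\mathrm{diag}(\lambda,1/\lambda)$ in an eigenbasis. The numbers $b_i=\mathbb E[u_i^2/q]$ satisfy $\lambda b_1+b_2/\lambda=1$, and $b_1+b_2=1$ by (3). Hence $b_2=\lambda b_1$, which also holds at $\lambda=1$ by symmetry. So the whitened $S$ is proportional to $I+A^{-1}$.

Since $\mathrm{Tr}\,A=\mathrm{Tr}\,A^{-1}$, we get $f(A)=f(I)$: the true matrix always ties with the current iterate. In the original coordinates, $S(\Gamma)\propto\Sigma^*+\Gamma^{-1}$. If $\Gamma^{-1}=\mathrm{diag}(x,1/x)$, the unique best diagonal ray has parameter

$$x^+=\sqrt{\frac{2+x}{1+1/x}}.$$

For $1\le x<\sqrt2$ we have $x<x^+<\sqrt2$. This ray strictly beats the current one, and hence strictly beats $\Gamma^*$. Starting from $x=1$, the iterates stay diagonal and $x$ increases to $\sqrt2$. ∎

### 5.4 Losses beyond Assumption 1

Assumption 1 allows weights that decay no faster than $1/t$. For correctness of fixed points on all structures, the critical exponent is larger:

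$$a_n=\frac32-\frac1n.$$

It comes from the following inequality, proved in the supplementary material.

**Lemma 4** *Let $n\ge3$. If $A\succ0$ is not a multiple of $I$, then $\mathbb E\,q^{1-a_n}>|A|^{1/n}\,\mathbb E\,q^{-a_n}$.*

**Theorem 4** *Let $n\ge3$.*

*(i) Suppose $\psi>0$ and $t^{a_n}\psi(t)$ is nondecreasing. For every elliptical $\mathbf z$ and every structure containing $\Gamma^*$, each fixed point $\Gamma$ with finite $S(\Gamma)$ is a multiple of $\Gamma^*$.*

*(ii) Let $a_n<a<3/2$ and $\psi(t)=t^{-a}$. There are a Gaussian $\mathbf z$ with $\Gamma^*\not\propto I$ and a structure containing $\Gamma^*$ on which every iterate of (1) is a multiple of $I$.*

*In particular, $a_n$ cannot be replaced in (i) by any larger exponent.*

**Proof** (i) Let the whitened fixed point be $A\not\propto I$. The function $q^{a_n}\omega(q)$ is nondecreasing, so it has nonnegative covariance with $q$ under the law of $\mathbf u$ reweighted by $q^{-a_n}$. With Lemma 4, this gives

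$$\frac{f(A)}{f(I)}=\frac{\mathbb E[q\,\omega(q)]}{|A|^{1/n}\,\mathbb E\,\omega(q)}\ \ge\ \frac{\mathbb E\,q^{1-a_n}}{|A|^{1/n}\,\mathbb E\,q^{-a_n}}>1.$$

The ray of $A$ is therefore not selected, a contradiction.

(ii) Let $\Gamma^*=A_{L,\mathbf e_1}^{-1}$, and let $\mathcal G$ consist of the rays through $I$ and $\Gamma^*$. The whitened starting point is $A=A_{L,\mathbf e_1}$. Since $0<2a-2<1$, both $\mathbb ER^{2-2a}$ and $\mathbb E|u_1|^{2-2a}$ are finite, and $\omega(q)\propto q^{-a}$.

From $q\ge Lu_1^2$ we get $\mathbb E\,q^{1-a}\le CL^{1-a}$. Also $\mathbb E\,q^{-a}\ge2^{-a}\Pr(Lu_1^2\le1)\ge cL^{-1/2}$. Here $c,C>0$ depend only on $n$ and $a$. Hence

$$f(A)/f(I)\le(C/c)\,L^{a_n-a}<1$$

for large $L$. This ratio does not depend on the scale of the iterate, so the algorithm never leaves its initial ray. ∎

## 6 Conclusion and future work

At the population limit, in dimension at least three and under Assumption 1, exact Gaussian fits recover the true shape on any structure that contains it. Convexity improves the worst-case factor from $n/(2n-2)$ to $1/2$, and neither value can be lowered. The doubly logarithmic iteration count is consistent with the few iterations reported in [1].

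Our results do not make a hard Gaussian fit easy, and they do not exclude local minima of $\mathcal L$ on a general non-convex structure. Two questions remain open here. One is how many samples are needed for the contraction to persist until the statistical error is reached. The other is whether MM converges for all losses in Theorem 4(i), where we have only excluded spurious fixed points.

# Supplementary Material

## A Proof of Lemma 1

We use the continuous FKG inequality [19] in the following form. Suppose a probability density on a product of intervals is a product of univariate densities times $e^V$, where $V$ is smooth and $\partial_j\partial_kV\ge0$ for $j\ne k$. Then any two bounded functions that are nonincreasing in every coordinate have nonnegative covariance.

**The order of the $s_i$:** Sign symmetry of $\mathbf u$ makes $S$ diagonal. For $i<j$, let $\tilde q$ be $q$ with $u_i$ and $u_j$ exchanged. Then $q-\tilde q=(\lambda_i-\lambda_j)(u_i^2-u_j^2)$. Since $\omega$ is nonincreasing,

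$$2(S_{ii}-S_{jj})=\mathbb E\big[(\omega(q)-\omega(\tilde q))(u_i^2-u_j^2)\big]\le0.$$

**The partial sums:** Let $T_k=\sum_{i>k}u_i^2$, and let $W_k=T_k/T_{k-1}$ for $1\le k<n$. The vector $(u_i^2)$ is Dirichlet, so the $W_k$ are independent Beta variables. In these coordinates,

$$q=\lambda_1-\sum_{k<n}(\lambda_k-\lambda_{k+1})W_1\cdots W_k.$$

All first derivatives and mixed second derivatives of $q$ are nonpositive. Hence, for $j\ne k$,

$$\partial_j\partial_k(-\log q)=-\frac{\partial_j\partial_kq}{q}+\frac{\partial_jq\,\partial_kq}{q^2}\ge0.$$

So FKG applies to the law of $W$ reweighted by $1/q$. Both $q\omega(q)$ and $1-T_k$ are bounded and nonincreasing in $W$. Their nonnegative covariance is equivalent to

$$\frac{\mathbb E[\omega(q)(1-T_k)]}{\mathbb E\,\omega(q)}\ge\frac{\mathbb E[(1-T_k)/q]}{\mathbb E[1/q]},$$

which is the claim. ∎

## B Proof of Lemma 2

For $n=2$ the lemma is (3). Let $n\ge3$ and $A=\mathrm{diag}(\boldsymbol\lambda)$. We must show that

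$$\Psi(\boldsymbol\lambda)=\log\mathbb E[1/q]+\theta\,\mathbb E\log q+\frac1{2(n-1)}\sum_i\log\lambda_i\ \le\ 0.$$

The function $\Psi$ is smooth, symmetric and scale invariant, and it vanishes when all $\lambda_i$ are equal. Along the path $\tau\mapsto(\min\{\lambda_i,\tau\})_i$, from $\tau=\min_i\lambda_i$ to $\tau=\max_i\lambda_i$, only maximal coordinates move. It therefore suffices to prove $\partial_1\Psi\le0$ when $\lambda_1=1=\max_i\lambda_i$. We do this in three parts.

**Computing the derivative:** Put $H=\mathbb E[1/q]\ge1$ and $\delta=\mathbb E[u_1^2/q]\in(0,1)$. Let $\mathbf x\sim\mathcal N(0,I)$ and $\mathbf u=\mathbf x/\|\mathbf x\|$, so that $Q=\mathbf x^\top A\mathbf x=\|\mathbf x\|^2q$. Recall that $\mathbb E\|\mathbf x\|^{-2}=1/(n-2)$.

Gaussian integration by parts gives $\mathbb E[x_1^2/Q]=\mathbb E[1/Q-2x_1^2/Q^2]$. Equivalently,

$$-\partial_1H=\mathbb E[u_1^2/q^2]=\tfrac12\big(H-(n-2)\delta\big).\tag{8}$$

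Substituting this into $\partial_1\Psi=\partial_1H/H+\theta\delta+\frac1{2(n-1)}$ yields

$$\partial_1\Psi=\theta\big[(n-1)\delta/H+\delta-1\big].$$

It remains to prove

$$(n-1)\,\delta\le(1-\delta)H.\tag{9}$$

**Reduction to two eigenvalues:** Let $F(t)=\prod_i(1+t\lambda_i)^{-1/2}$. From $1/Q=\frac12\int_0^\infty e^{-tQ/2}dt$ we get

$$H=\frac{n-2}2\int_0^\infty F(t)\,dt,\qquad\delta=\frac12\int_0^\infty\frac{F(t)}{1+t}\,dt.$$

Let $F_\mu$ correspond to the spectrum $(1,\mu,\dots,\mu)$. By monotonicity and continuity, some $\mu$ between $\min_{j\ge2}\lambda_j$ and $\max_{j\ge2}\lambda_j$ gives the same $\delta$.

The function $\prod_{j\ge2}(1+t\lambda_j)^{1/(n-1)}-(1+\mu t)$ is concave and vanishes at $0$. So there is $t_0\in[0,\infty]$ with $F\le F_\mu$ before $t_0$ and $F\ge F_\mu$ after it. If $t_0=\infty$, equality of the two values of $\delta$ forces $F=F_\mu$. Otherwise, the same equality gives

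$$\int_0^\infty(F-F_\mu)\,dt=\int_0^\infty(F-F_\mu)\,\frac{t-t_0}{1+t}\,dt\ge0.$$

Passing to $(1,\mu,\dots,\mu)$ thus preserves $\delta$ and does not increase $H$. It suffices to prove (9) for these spectra, with $0<\mu\le1$.

**Two eigenvalues:** At $\mu=1$ we have $H=1$ and $\delta=1/n$, so (9) is an equality. In general $q=\mu+(1-\mu)u_1^2$, which gives $\mu H+(1-\mu)\delta=1$. Define

$$P(\mu)=(1-\mu)\big[(1-\delta)H-(n-1)\delta\big]=\mu H^2+(n-2)\mu H-(n-1).$$

Since $H$ is homogeneous of degree $-1$ in $\boldsymbol\lambda$, Euler's identity and (8) give $\mu\,dH/d\mu=-\frac12(H+(n-2)\delta)$. Therefore

$$P'(\mu)=\frac{n-2}{2}\big[H-(2H+n-2)\delta\big].$$

Wherever $P<0$, we have $H<(H+n-1)\delta\le(2H+n-2)\delta$, using $H\ge1$, and so $P'<0$. If $P(\mu_0)<0$ for some $\mu_0<1$, then $P$ would keep decreasing on $[\mu_0,1]$, contradicting $P(1)=0$. Hence $P\ge0$, which proves (9). ∎

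## C Proof of Lemma 3

Take $\mathbf v=\mathbf e_1$ and rescale the spectrum to $(1,\mu,\dots,\mu)$, with $\mu=1/L$. By symmetry, $S$ has the stated form with $\varepsilon=\mathbb E[u_1^2/q]/\mathbb E[u_2^2/q]>0$. The case $L=1$ is immediate. For $n=2$, the computation that opens the proof of Proposition 1 gives $\varepsilon=L^{-1/2}$.

Let $n\ge3$ and $L>1$. In the notation of Section B, $\delta+(n-1)\mu\,\mathbb E[u_2^2/q]=1$. By (9),

$$\varepsilon=\frac{(n-1)\mu\delta}{1-\delta}\le\mu H=\mathbb E\,\frac1{1+(L-1)u_1^2}\le1.$$

The density of $u_1$ is at most $\sqrt{n/(2\pi)}$. Integrating over the whole real line gives $(L-1)\varepsilon^2\le\pi n/2$. Adding $\varepsilon^2\le1$, we obtain $L\varepsilon^2\le1+\pi n/2\le2n$. ∎

## D Proof of Lemma 4

Normalize $|A|=1$ and write $a=a_n$.

**An identity in the plane:** Let $q(\phi)=\lambda_1\cos^2\phi+\lambda_2\sin^2\phi$ and $d=\lambda_1\lambda_2$. On $(0,\pi/2)$, the substitution $\tan\phi'=\sqrt{\lambda_1/\lambda_2}\cot\phi$ satisfies $q(\phi')=d/q(\phi)$ and $|d\phi'/d\phi|=\sqrt d/q(\phi)$. Therefore, on a circle,

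$$\mathbb E\,q^{-a}=d^{1/2-a}\,\mathbb E\,q^{a-1}.\tag{10}$$

**Averaging over planes:** Let $(\mathbf u,\mathbf v)$ be a uniformly random orthonormal pair, and let $d$ be the determinant of the form $A$ restricted to their span. Then $d=q\cdot q_{\mathbf u}(\mathbf v)$, where $q=\mathbf u^\top A\mathbf u$ and

$$q_{\mathbf u}(\mathbf v)=\mathbf v^\top A\mathbf v-(\mathbf u^\top A\mathbf v)^2/q.$$

This is the Schur complement form on $\mathbf u^\perp$, and its determinant is $1/q$.

Conditioned on the span, $\mathbf u$ is uniform on its unit circle. Applying (10) and $a-\frac12=\frac{n-1}n$ gives

$$\mathbb E\,q^{-a}=\mathbb E\big[q^{-1/2}\,q_{\mathbf u}(\mathbf v)^{-(n-1)/n}\big].$$

Now condition on $\mathbf u$. Since $2/n<1$, Jensen's inequality and (3) in dimension $n-1$ give

$$\mathbb E_{\mathbf v}\,q_{\mathbf u}(\mathbf v)^{-(n-1)/n}\le\Big(\mathbb E_{\mathbf v}\,q_{\mathbf u}(\mathbf v)^{-(n-1)/2}\Big)^{2/n}=q^{1/n}.$$

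Hence $\mathbb E\,q^{-a}\le\mathbb E\,q^{1/n-1/2}=\mathbb E\,q^{1-a}$.

**Strictness:** Equality forces $q_{\mathbf u}$ to be constant on the unit sphere of $\mathbf u^\perp$ for almost every $\mathbf u$, and so for every $\mathbf u$ by continuity. The inverse of the Schur complement is the compression of $A^{-1}$ to $\mathbf u^\perp$. Thus $\mathbf v^\top A^{-1}\mathbf v$ is constant on the unit sphere of each hyperplane. For $n\ge3$, any two unit vectors lie in a common hyperplane, so $A$ is a multiple of $I$. ∎
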